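# On the Sufficiency of Pairwise Co-stabilizability for Robust Stabilization of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng et al. [1] showed that learning to stabilize can be hard because two nearly identical systems may have no common stabilizing gain. We ask whether a neighborhood of systems can lack a common gain for a reason that no pair reveals. Up to a polynomial change of radius, it cannot. If every two systems within distance $\varepsilon$ of an $n$-dimensional system of norm at most $M$ are co-stabilizable, then one explicit gain stabilizes all systems within distance $(\varepsilon/M)^C/n^2$. The constant $C$ is absolute and the number of inputs is arbitrary. If the pairs may use controllers of order $d$, the same holds with $n+d$ in place of $n$. If the order is unrestricted, pairs no longer suffice but triples do, with a radius independent of the dimension.

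## I. Introduction

A controller learned from data has to stabilize the systems that the data cannot tell apart. Lower bounds exploit this by exhibiting two such systems that share no stabilizing controller. Tsiamis et al. [2] do so for systems that are hard to identify in the sense of [3]. Zeng et al. [1] find an exponentially close pair with no common gain even though identification is easy. Dynamic feedback co-stabilizes the second pair but not the first [4], and nonlinear dynamic feedback stabilizes every compact set of stabilizable systems [5].

The pairs in [1], [2] are particular single-input chains. It is not clear that a pair should exist in general, since a neighborhood might have no common gain although any two of its members have one. With $n$ states and $p$ inputs, Helly's theorem would call for testing $pn+1$ systems at a time. Even that does not apply, because sets of stabilizing gains are not convex.

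The classical theory also suggests that pairs are special. For controllers of unrestricted order, two plants are governed by a sign condition on the real axis [6], [7], although no bound on the order comes with it [8]. Three plants lead to value distribution theory [9], [10]. These results concern prescribed plants. To our knowledge, the pairs in a neighborhood have not been compared with the neighborhood as a whole.

We prove that, up to a polynomial change of radius, every failure of robust stabilizability is witnessed by two systems whose state matrices differ by rank at most one. Consequently, every class that is easy to identify but hard to learn to stabilize lies superpolynomially close to a pair that is not co-stabilizable. We also show that for controllers of unrestricted order the number of systems needed is exactly three.

**Notation:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\varphi\|_\infty$ for the maximum of $|\varphi|$ on the closed unit disc. A matrix is stable if its spectral radius is less than one. For a finite subset $Z$ of the open disc, $\beta_Z(z)=\prod_{a\in Z}\frac{z-a}{1-\bar az}$.

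## II. Problem Setup and Preliminary Notions

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^p,$$
with $x_0=0$ and i.i.d. noise $w_t\sim\mathcal N(0,\sigma_w^2I)$. We identify it with the matrix $S=[A\ \ B]$. The set of real systems $S'$ with $\|S'-S\|\le\varepsilon$ is denoted by $\mathcal B(S,\varepsilon)$.

A controller of order $d\ge0$ has the form $\zeta_{t+1}=F\zeta_t+Gx_t$, $u_t=H\zeta_t+Kx_t$, with $\zeta_t\in\mathbb R^d$. It stabilizes $S$ if the closed-loop matrix
$$\Phi=\begin{bmatrix}A+BK&BH\\G&F\end{bmatrix}$$
is stable. A controller of order zero is a *gain*.

**Definition 1.** A set of systems is *$d$-co-stabilizable* if one controller of order at most $d$ stabilizes all its members. It is *$\infty$-co-stabilizable* if this holds for some finite $d$.

For a pair and $d=0$, this is the co-stabilizability of [1].

**Assumption 1.** $\|S\|\le M$ with $M\ge2$, and $0<\varepsilon\le1$.

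Put $\kappa=M/\varepsilon\ge2$. We write $X\lesssim Y$ if $X\le\kappa^CY$ for an absolute constant $C$. This notation hides no dependence on $n$, $p$ or $d$.

**Problem 1.** If every pair in $\mathcal B(S,\varepsilon)$ is $0$-co-stabilizable, does one gain stabilize a ball around $S$ of radius $1/\operatorname{poly}(n,\kappa)$?

**Remark 1.** The hypothesis has to concern a ball. Let $n=1$, $p=2$, $A=2$, and let $B_1,B_2,B_3$ be pairwise independent rows, as short as we like, with sum zero. Any two of these systems share a gain. All three do not, since that would require $B_iK<0$ for every $i$.

Our gain is a linear quadratic regulator. Let $\gamma=\varepsilon/(2M)$ and $S_+=(1+\gamma)S\in\mathcal B(S,\varepsilon/2)$. When $S_+$ is stabilizable, let $P$ and $K_*$ be its Riccati solution and optimal gain for the cost $\sum_t(|x_t|^2+|u_t|^2)$, and put
$$\delta=2\|P\|^{-1/2}.$$
The following estimate is standard.

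**Lemma 1.** $K_*$ stabilizes every system in $\mathcal B(S,\gamma\delta/4)$.

*Proof.* Write $A_*=A+BK_*$ and $|x|_P^2=x^\top Px$. From $P=(1+\gamma)^2A_*^\top PA_*+I+K_*^\top K_*$ we get $|A_*x|_P\le|x|_P/(1+\gamma)$ and $|(x,K_*x)|\le|x|_P$. Each perturbed closed loop therefore multiplies $|x|_P$ by at most $1/(1+\gamma)+\gamma/2<1$. ∎

**Definition 2.** A set $Z$ of non-real numbers is *$\eta$-admissible* if it is closed under conjugation, its points are at least $\eta$ apart, and $\eta\le|a|\le1-\eta$ for all $a\in Z$.

Such a set has at most $4/\eta^2$ points, and
$$|\beta_Z'(a)|\ge\tfrac{\eta}{2}\,|\beta_{Z\setminus\{a,\bar a\}}(a)|\qquad(a\in Z).\tag{1}$$

A chain illustrates the idea of the proof. Let $A$ be twice the upper shift matrix, let $B=e_n$, and let $\Phi=A+BK$. For every gain $K$,
$$\operatorname{tr}(\Phi+s\,e_ne_1^\top)^n-\operatorname{tr}\Phi^n=n\,s\,2^{n-1}.$$
The powers of a stable matrix have traces of modulus less than $n$. So $(A,B)$ and $(A+s\,e_ne_1^\top,B)$ have no common gain once $|s|\ge2^{2-n}$. We show that whenever $\delta$ is small, some nearby system carries a similar identity that feedback cannot alter.

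## III. Pairs That Witness Hardness

The next two propositions hold, for a sufficiently large absolute constant $C_1$, whenever all systems in $\mathcal B(S,\varepsilon)$ are stabilizable and $\tau$ satisfies
$$\kappa^{C_1}\delta\le\tau\le\kappa^{-C_1}.\tag{2}$$
The first finds a nearby system in which part of the state is driven by one scalar signal $cx_t$, however many inputs there are.

**Proposition 1.** There are a system $[A'\ \ B']\in\mathcal B(S,3\varepsilon/4)$, an $\eta$-admissible set $Z$ with $\eta\gtrsim1$, a real row $c$, and complex rows $r_a$ $(a\in Z)$ with $r_{\bar a}=\overline{r_a}$, such that:

1. $r_a(I-aA')=c$ and $r_aB'=0$ for all $a\in Z$;
2. $|c|\lesssim1$, $|r_a|\lesssim1$, and the matrix with rows $r_a$ has a right inverse of norm $\lesssim1$;
3. $|\beta_Z'(a_0)|\lesssim\tau$ for some $a_0\in Z$.

The proof is in Appendix A. It uses a $\bar\partial$ estimate of the kind found in proofs of the corona theorem [11, Ch. VIII], and chooses $Z$ as a set of weighted Fekete points [12].

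These relations let us prescribe the ratio of two closed-loop characteristic polynomials at certain points. To obtain a trace identity we need to prescribe its logarithmic derivative. The second proposition achieves this by giving up half of the points in exchange for double zeros at the others.

**Proposition 2.** There are a real matrix $\Delta$ of rank at most one with $\|\Delta\|\le\varepsilon/4$, a point $a_0\in Z$, and a set $Z_0\subset Z\setminus\{a_0\}$ with $|\beta_{Z_0}(a_0)|\lesssim\sqrt\tau$, such that the following holds. Take any controller that stabilizes $[A'\ \ B']$, and let $\Phi_s$ be its closed-loop matrix with $[A'+s\Delta\ \ B']$. Then
$$\frac{\det(I-z\Phi_s)}{\det(I-z\Phi_0)}=1-sf(z),\tag{3}$$
where $f$ does not depend on $s$, and
$$f=f'=0\ \text{ on }Z_0,\qquad f(a_0)=0,\qquad |f'(a_0)|\gtrsim1.$$

The proof is in Appendix B. The halving is a balanced variant of the extremal partition in Mills' lemma [11, Ch. X].

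We can now answer Problem 1.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let Assumption 1 hold and let $d\ge0$. Suppose that every pair $[A_1\ \ B'],[A_2\ \ B']\in\mathcal B(S,\varepsilon)$ with $\operatorname{rank}(A_1-A_2)\le1$ is $d$-co-stabilizable. Then the gain $K_*$ stabilizes every system within distance
$$\frac{(\varepsilon/M)^C}{(n+d)^2}\tag{4}$$
of $S$.

One more system removes the dependence on both $n$ and $d$.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let Assumption 1 hold, and suppose that every three systems in $\mathcal B(S,\varepsilon)$ are $\infty$-co-stabilizable. Then $K_*$ stabilizes every system within distance $(\varepsilon/M)^C$ of $S$.

Both theorems are proved in Appendix C. Conversely, a gain that stabilizes a ball stabilizes all its pairs and triples, so the corresponding radii are polynomially equivalent.

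**Remark 2.** The hypotheses allow a different controller for each pair or triple, with no bound on its norm or stability margin. The conclusion comes with one quadratic Lyapunov function, by the proof of Lemma 1. Thus the common Lyapunov condition used in the experiments of [1], which is only sufficient for a given pair, is also necessary for balls up to a polynomial change of radius.

We turn to learning. An algorithm chooses inputs causally along one trajectory of length $N$ and then returns a controller or an estimate. Fix $M$, $\sigma_w>0$ and a bound on $\mathbb E|u_t|^2$, and let $\mathcal C_n$ be classes of systems of norm at most $M$.

- They are *poly$(n)$-stabilizable* [1], [2] if some algorithm finds a stabilizing gain for each member, with probability at least $1-\alpha$, from $N=\operatorname{poly}(n,\log\frac1\alpha)$ samples.
- They are *easy to identify* [3] if some algorithm estimates each member to accuracy $\rho$, with the same probability, from $N=\operatorname{poly}(n,\log\frac1\alpha,\frac1\rho)$ samples.

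**Corollary 1.**

(a) Suppose $\mathcal C_n$ is easy to identify but not poly$(n)$-stabilizable. Then for every $j\ge1$ there are $n$, $S\in\mathcal C_n$, and a pair in $\mathcal B(S,(n+1)^{-j})$ that is not $n^j$-co-stabilizable.

(b) Under Assumption 1, suppose no gain stabilizes the ball of radius (4) around $S$. Then $\mathcal B(S,\varepsilon)$ contains two systems with the following property. Any algorithm that returns a stabilizing controller of order at most $d$ with probability at least $1-\alpha>1/2$ on each of them satisfies, on each of them,
$$\sum_{t<N}\mathbb E|x_t|^2\ \ge\ \frac{\sigma_w^2}{2\varepsilon^2}\log\frac1{3\alpha}.$$

The proof is in Appendix D. Part (a) says that the phenomenon found in [1] occurs near every hard class that is easy to identify.

Part (b) holds without any input constraint, but it bounds the state energy rather than $N$. The reason is that our pair differs in $A$, whereas the pair in [1] differs in $B$. A learner may be able to distinguish our pair quickly by letting the state blow up.

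## IV. Limits of the Pair Test

With unrestricted order, the pairs in a ball detect nothing beyond stabilizability of the individual systems. This follows from the classical two-plant criterion.

**Proposition 3.** If every system on the segment from $S_1$ to $S_2$ is stabilizable, then $S_1$ and $S_2$ are $\infty$-co-stabilizable.

Now let $n=2k$ and $p=2$, and let $R_j$ be the planar rotation by $\pi j/(k+1)$. Consider
$$A=2\operatorname{diag}(R_1,\dots,R_k),\qquad B=k^{-1/2}[I_2\ \cdots\ I_2]^\top,\qquad \varepsilon=\frac1{2n^2}.\tag{5}$$
Assumption 1 holds with $M=3$.

**Proposition 4.** For the system (5):

1. every pair in $\mathcal B(S,\varepsilon)$ is $\infty$-co-stabilizable;
2. every pair in $\mathcal B(S,\varepsilon)$ with a common state matrix is $n$-co-stabilizable;
3. no gain stabilizes $\mathcal B(S,2^{(1-n)/2})$.

Both propositions are proved in Appendix E. By items 1 and 3, pairs cannot replace triples in Theorem 2, and single systems cannot replace pairs in Theorem 1. By items 2 and 3, Theorem 1 with $d=n$ becomes false if one tests only pairs with a common state matrix. Finally, Theorem 1 shows that some pair in this ball, although $\infty$-co-stabilizable, needs a controller of order at least $2^{n/4}/\operatorname{poly}(n)-n$.

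## V. Conclusion and Future Work

Up to a polynomial change of radius, robust stabilizability is decided by two systems at a time for controllers of polynomial order, and by three for controllers of unrestricted order. We have not optimized $C$, so exponentially small radii remain exponentially small but their rates are not preserved. The best exponent is open. So is the case of static gains when only pairs with a common state matrix are tested.

## Appendix

In Appendices A and B, the exponents hidden in $\lesssim$ do not depend on $C_1$, which is chosen last.

### A. Proof of Proposition 1

Put $E=[I_n\ \ 0]$ and $L(z)=E-zS_+$, and note that $\|S_+\|\le2M$. Let $\sigma\le1$ be the minimum over $|z|\le1$ of the $n$th singular value of $L(z)$. We need three lemmas.

**Lemma 2.** $\sigma\gtrsim1$.

*Proof.* Take $|z|\le1$ and a complex unit row $y$ with $|yL(z)|=\sigma$. If $|z|\le1/(4M)$, then $\sigma\ge1/2$. Otherwise $\lambda=1/z$ satisfies $1\le|\lambda|\le4M$, and $h=y(\lambda E-S_+)$ satisfies $|h|\le4M\sigma$. After a change of phase, $y=y_1+iy_2$ with $y_1,y_2$ real and orthogonal and $|y_1|\ge|y_2|$.

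If $y_2\ne0$, the real matrix
$$D=\frac{y_1^\top\operatorname{Re}h}{|y_1|^2}+\frac{y_2^\top\operatorname{Im}h}{|y_2|^2}$$
satisfies $yD=h$. Then $S_+ +D$ is not stabilizable by the Hautus test, so $\varepsilon/2<\|D\|\le2|h|/|y_2|$. Hence $|y_2|\lesssim\sigma$, which also holds if $y_2=0$.

The imaginary part of $h=y(\lambda E-S_+)$ now gives $|\operatorname{Im}\lambda|\lesssim\sigma$. The real part then gives $|y_1(\lambda_0E-S_+)|\lesssim\sigma$ for one of $\lambda_0=\pm|\lambda|$. As $|y_1|\ge1/\sqrt2$, a real rank-one perturbation of norm $\lesssim\sigma$ makes $S_+$ unstabilizable. Therefore $\sigma\gtrsim\varepsilon\gtrsim1$. ∎

**Lemma 3.** There are real rows $y_0,y_1,\dots$, finitely many of them nonzero, such that $|y_0|=1$ and the rows $h_t=y_tE-y_{t+1}S_+$ satisfy $\sum_t|h_t|^2\le\delta^2$.

*Proof.* The finite-horizon cost matrices converge to $P$. So there are a unit vector $x$ and a horizon $T$ such that the minimum $V$ of $\sum_{t=0}^T|\xi_t|^2$, subject to
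$$E\xi_0=x,\qquad E\xi_t=S_+\xi_{t-1}\quad(1\le t\le T),$$
is at least $\|P\|/4=\delta^{-2}$.

The minimizer lies in the row space of the constraints. Thus $\xi_t^\top=\mu_tE-\mu_{t+1}S_+$ for some rows $\mu_t$, with $\mu_t=0$ for $t>T$. Multiplying by $\xi_t$ and summing gives $V=\mu_0x\le|\mu_0|$. Take $y_t=\mu_t/|\mu_0|$. Then $\sum|h_t|^2=V/|\mu_0|^2\le1/V$. ∎

For $\varphi=\sum_t\varphi_tz^t$ analytic on the closed disc, define
$$y[\varphi]=\sum_t\varphi_ty_t,\qquad h[\varphi]=\sum_t\varphi_th_t=y[\varphi]E-y[z\varphi]S_+.$$
By Cauchy–Schwarz, $|h[\varphi]|\le\delta\|\varphi\|_\infty$. Directly from the definitions,
$$y[(z-a)\psi]E=y[z\psi]L(a)-a\,h[\psi].\tag{6}$$

Let $L^+=L^*(LL^*)^{-1}$, and let $\Pi=I-L^+L$ be the orthogonal projection onto $\ker L$. Put $\eta=\sigma^3/(80M^2)\gtrsim1$ and
$$\Lambda=\{\eta(j+il):j,l\text{ odd integers}\}\cap\{|a|\le1-\eta\}.$$
This set is $\eta$-admissible, and every point of the closed disc is within $5\eta$ of it. Define
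$$\omega(a)=|y_0E\,\Pi(a)|=\omega(\bar a),\qquad\|\varphi\|_\omega=\max_{a\in\Lambda}\omega(a)|\varphi(a)|.$$

**Lemma 4.** For every $\varphi$ analytic on the closed disc,
$$\|\varphi\|_\omega\lesssim|y[\varphi]|+\delta\|\varphi\|_\infty,\qquad |y[\varphi]|\lesssim\|\varphi\|_\omega+\delta\|\varphi\|_\infty.$$

*Proof.* Write $b_t=y[z^t\varphi]$ and $b=b_0$. For $a\in\Lambda$, apply (6) to $\psi=(\varphi-\varphi(a))/(z-a)$ and multiply by $\Pi(a)$. This gives
$$|bE\,\Pi(a)-\varphi(a)y_0E\,\Pi(a)|\le2\delta\|\varphi\|_\infty/\eta,\tag{7}$$
which proves the first inequality.

For the second, apply the Cauchy–Pompeiu formula at $0$ to $bEL^+(z)$. Since $L^+(0)=E^\top$ and $\bar\partial L^+=-\Pi S_+^\top(LL^*)^{-1}$, we get
$$b=\frac1{2\pi}\int_0^{2\pi}bEL^+(e^{i\theta})\,d\theta+\frac1\pi\int_{|z|<1}\frac{bE\,\Pi S_+^\top(LL^*)^{-1}}{z}\,d\mathrm{Area}.\tag{8}$$

Put $\tilde h_t=h[z^t\varphi]=b_tE-b_{t+1}S_+$. On the unit circle,
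$$bE=\sum_{t\ge0}z^{-t}\tilde h_t-\sum_{t\ge1}z^{-t}b_tL(z).$$
After multiplication by $L^+$, the second sum has mean zero. The row $\tilde h_t$ is the coefficient of $z^{-t}$ in $\varphi(z)\sum_jh_jz^{-j}$, so $\sum_t|\tilde h_t|^2\le\delta^2\|\varphi\|_\infty^2$ by Parseval's identity. The first term of (8) thus has norm at most $\delta\|\varphi\|_\infty/\sigma$, and
$$|b|\le\frac{\delta\|\varphi\|_\infty}{\sigma}+\frac{4M}{\sigma^2}\max_{|z|\le1}|bE\,\Pi(z)|.$$

Given $z$, take $a\in\Lambda$ with $|z-a|\le5\eta$. From $(I-\Pi(a))\Pi(z)=L^+(a)(L(a)-L(z))\Pi(z)$ we obtain
$$|bE\,\Pi(z)|\le|bE\,\Pi(a)|+10M\eta|b|/\sigma.$$
By the choice of $\eta$, the last term contributes $|b|/2$ to the previous bound and can be absorbed. Now use (7). ∎

*Proof of Proposition 1.* Among the subsets $J$ of $\Lambda\cap\{\operatorname{Im}a>0\}$, choose one that maximizes
$$\prod_{a\in J}\frac{\omega(a)}{\tau}\prod_{\{a,b\}\subset J}|\beta_{\{b,\bar b\}}(a)|.$$
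The second product runs over two-element subsets, and its factors are symmetric in $a$ and $b$. The empty set has value $1$, so the maximum is positive.

Let $Z=J\cup\bar J$ and $\beta=\beta_Z$. Neither adding nor deleting a point increases the product. Together with (1), this gives
$$\|\beta\|_\omega\le\tau,\qquad\omega(a)|\beta'(a)|\gtrsim\tau\quad(a\in Z).\tag{9}$$
Define
$$c=\frac{y[\beta]}\tau,\qquad r_a=\frac1\tau\,y\!\left[\frac{z\beta}{z-a}\right],\qquad\nu_a=\frac1\tau\,h\!\left[\frac{\beta}{z-a}\right].$$
The row $c$ is real, and replacing $a$ by $\bar a$ conjugates $r_a$ and $\nu_a$. By (6),
$$r_aL(a)=cE+a\nu_a,\qquad|\nu_a|\le\delta/(\eta\tau).\tag{10}$$

*Item 2.* Lemma 4 and (9) give $|c|\lesssim1$. Then (10) and Lemma 2 give $|r_a|\lesssim1$.

For $\mu\in\mathbb C^Z$, let $\varphi=\sum_a\mu_az\beta/(z-a)$. Then $\varphi(a)=\mu_aa\beta'(a)$ on $Z$, and $\|\varphi\|_\infty\lesssim|\mu|$. By (9) and Lemma 4,
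$$\tau|\mu|\lesssim\|\varphi\|_\omega\lesssim\tau\Big|\sum_a\mu_ar_a\Big|+\delta|\mu|.$$
By (2), the last term can be absorbed. So $|\sum_a\mu_ar_a|\gtrsim|\mu|$, which gives the right inverse.

*Item 1.* By item 2, the equations $r_aD=\nu_a$ $(a\in Z)$ have a solution with $\|D\|\lesssim\delta/\tau$. Its conjugate is also a solution, so we may take $D$ real. By (2), $\|D\|\le\varepsilon/4$. For $[A'\ \ B']=S_+ +D$, equation (10) becomes $r_a(E-a[A'\ \ B'])=cE$, which is item 1.

*Item 3.* Lemma 4 with $\varphi=1$, together with (2), gives a point $a_*\in\Lambda$ with $\omega(a_*)\gtrsim1$.

If $a_*\in Z$, Lemma 4 with $\varphi=z\beta/(z-a_*)$ gives $|\beta'(a_*)|\lesssim\tau|r_{a_*}|+\delta\lesssim\tau$.

If $a_*\notin Z$, then $|\beta(a_*)|\lesssim\tau$ by (9). Evaluating
$$\frac1{\beta(z)}=\beta(0)+\sum_{a\in Z}\frac1{\beta'(a)(z-a)}$$
at $a_*$ gives $1/\tau\lesssim1+\sum_{a\in Z}1/|\beta'(a)|$. Since $\tau\le\kappa^{-C_1}$, the set $Z$ is nonempty and $|\beta'(a_0)|\lesssim\tau$ for some $a_0\in Z$. ∎

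### B. Proof of Proposition 2

Let $J=Z\cap\{\operatorname{Im}a>0\}$. By symmetry we may take $a_0\in J$. By (1), (2) and item 3 of Proposition 1, $J$ has more than one point. If it has an odd number of points, delete from $Z$ one conjugate pair other than $\{a_0,\bar a_0\}$. This multiplies $|\beta_Z'(a_0)|$ by at most $4/\eta^2$, so all three items still hold.

*Step 1: halving.* Let $\chi(a,b)=|a-b||a-\bar b|$, which is symmetric and at most $4$. Split $J$ into sets $J_1,J_2$ of equal size so as to minimize
$$X=\prod_{a\in J_1,\ b\in J_2}\chi(a,b),$$
and label them so that $a_0\in J_1$. Put $Z_i=J_i\cup\bar J_i$. Define $g$ and the residues $g_a,g_b$ by
$$g(z)=\frac{\prod_{a\in Z_1}(z-a)}{\prod_{b\in Z_2}(z-b)}=1+\sum_{b\in Z_2}\frac{g_b}{z-b},\qquad\frac1{g(z)}=1+\sum_{a\in Z_1}\frac{g_a}{z-a}.\tag{11}$$
For $a\in J_1$,
$$|g_a|=\frac{\prod_{b\in J_2}\chi(a,b)}{|a-\bar a|\prod_{a'\in J_1\setminus\{a\}}\chi(a,a')},$$
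and the symmetric formula holds for $b\in J_2$. Let $X'\ge X$ be the value after $a$ and $b$ are exchanged. Then
$$|g_a||g_b|=\frac{\chi(a,b)^2}{|a-\bar a||b-\bar b|}\cdot\frac X{X'}\le\frac{16}{\eta^2}.$$
Evaluating each expansion in (11) at one of its zeros shows that $\max_{Z_1}|g_a|\gtrsim1$ and $\max_{Z_2}|g_b|\gtrsim1$. Hence all residues in (11) have modulus $\lesssim1$.

The sets $Z_1,Z_2$ are closed under conjugation and have equal size, so $\beta_{Z_1}(z)/\beta_{Z_2}(z)=g(z)/g(1/z)$. By (11), $|g'(a_0)|\lesssim1$ and $|1/g(1/a_0)|\lesssim1$. Thus $|\beta_{Z_1}'(a_0)|\lesssim|\beta_{Z_2}(a_0)|$, and
$$|\beta_{Z_1}'(a_0)|^2\lesssim|\beta_{Z_1}'(a_0)\beta_{Z_2}(a_0)|=|\beta_Z'(a_0)|\lesssim\tau.$$
By (1), the set $Z_0=Z_1\setminus\{a_0,\bar a_0\}$ satisfies $|\beta_{Z_0}(a_0)|\lesssim\sqrt\tau$.

*Step 2: the perturbation.* Let $\mathcal R$ be the space of rational functions that are bounded at infinity and have only simple poles, all in $Z$. Define a linear map $\ell$ on $\mathcal R$ by
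$$\ell[1]=c,\qquad\ell[z/(z-a)]=r_a\quad(a\in Z).$$
The row $\ell[g]=g(0)c+\sum_{b\in Z_2}(g_b/b)r_b$ is real and has norm $\lesssim1$.

By item 2 and conjugation symmetry, there is a real column $v$ with
$$r_av=\frac1{a\,g'(a)}\ \text{ for }a\in\{a_0,\bar a_0\},\qquad r_av=0\ \text{ for all other }a\in Z.$$
Since $1/g'(a_0)=g_{a_0}$, we can take $|v|\lesssim1$. Put $\Delta=\theta\,v\,\ell[g]$, where $\theta\gtrsim1$ is chosen so that $\|\Delta\|\le\varepsilon/4$.

*Step 3: the closed loop.* Pad all rows and columns with zeros to the size of $\Phi=\Phi_0$. The matrix determinant lemma gives (3) with
$$f(z)=\theta z\,\ell[g](I-z\Phi)^{-1}v,\qquad f'(z)=\theta\,\ell[g](I-z\Phi)^{-2}v.$$
By item 1, $r_a\Phi=(r_a-c)/a=\ell[1/(z-a)]$ for every controller. So every $\psi\in\mathcal R$ that vanishes at infinity satisfies $\ell[z\psi]\Phi=\ell[\psi]$. For such $\psi$ and any $a$,
$$\ell[z\psi](I-a\Phi)=\ell[(z-a)\psi],\qquad\ell[z\psi]=\sum_{b\in Z}(\operatorname{res}_b\psi)\,r_b.$$

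For $a\in Z_1$, apply this to $\psi_1=g/(z-a)$ and $\psi_2=zg/(z-a)^2$. We obtain
$$\ell[g](I-a\Phi)^{-j}=\ell[z\psi_j]\qquad(j=1,2).$$
The poles of $\psi_1$ lie in $Z_2$. The function $\psi_2$ has one further pole, at $a$, with residue $ag'(a)$. Since $r_bv=0$ on $Z_2$,
$$f(a)=0,\qquad f'(a)=\theta\,a\,g'(a)\,r_av\qquad(a\in Z_1).$$
Hence $f'=0$ on $Z_0$ and $f'(a_0)=\theta$. ∎

### C. Proofs of Theorems 1 and 2

Under either hypothesis, every system in $\mathcal B(S,\varepsilon)$ is stabilizable. By Lemma 1, it suffices to prove $\delta\gtrsim(n+d)^{-2}$ for Theorem 1 and $\delta\gtrsim1$ for Theorem 2.

Put $\tau=\kappa^{C_1}\delta$. If $\tau>\kappa^{-C_1}$, we are done. Otherwise Propositions 1 and 2 apply, and the systems $[A'+s\Delta\ \ B']$ with $s\in\{-1,0,1\}$ lie in $\mathcal B(S,\varepsilon)$.

For a controller that stabilizes $[A'\ \ B']$, define
$$q(z)=f\!\left(\frac{z+a_0}{1+\bar a_0z}\right).$$
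This function is analytic on the closed disc, with $q(0)=0$ and $|q'(0)|=(1-|a_0|^2)|f'(a_0)|\gtrsim1$. Both $q$ and $q'$ vanish at the $m\lesssim1$ nonzero points that correspond to $Z_0$. The product of the moduli of these points is $|\beta_{Z_0}(a_0)|\lesssim\sqrt\tau$.

Let $r=1-1/(2m+2)$, so that $r^{m+1}\ge1/2$. By Jensen's formula, every function $Q$ that is analytic in the disc and vanishes at these points satisfies
$$|Q(0)|\lesssim\sqrt\tau\,\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|Q(re^{i\theta})|\,d\theta\Big).\tag{12}$$

*Proof of Theorem 1.* Take a controller of order at most $d$ that stabilizes the systems with $s=0$ and $s=1$. By (3), $1-q$ is a rational function of degree at most $n+d$ with no zeros or poles in the closed disc. Therefore $Q=q'/(1-q)$ is a sum of at most $2(n+d)$ terms $\pm1/(z-z_j)$ with $|z_j|>1$. On $|z|=r$,
$$|Q|\le\frac{2(n+d)}{1-r}\lesssim n+d.$$
Since $Q(0)=q'(0)$, inequality (12) gives $1\lesssim(n+d)\sqrt\tau$. Hence $\delta\gtrsim(n+d)^{-2}$. ∎

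*Proof of Theorem 2.* Take a controller that stabilizes the systems with $s=-1,0,1$. By (3), $q$ omits the values $\pm1$.

By Montel's theorem, the analytic functions on the disc that omit $\pm1$ form a normal family. By Marty's theorem, their spherical derivatives at $0$ are then bounded by an absolute constant $C_0$ [13]. The family is invariant under composition with automorphisms of the disc, so
$$\frac{|q'(z)|}{1+|q(z)|^2}\le\frac{C_0}{1-|z|^2}.$$

The Laplacian of $\log(1+|q|^2)$ is $4|q'|^2/(1+|q|^2)^2$, and that of $\log(1-|z|^2)$ is $-4/(1-|z|^2)^2$. Thus
$$\log(1+|q|^2)+C_0^2\log(1-|z|^2)$$
is superharmonic, and it vanishes at $0$. The mean of $\log|q|$ on $|z|=r$ is therefore at most $\frac12C_0^2\log(2m+2)$. Applying (12) to $Q=q/z$ gives $1\lesssim\sqrt\tau$. Hence $\delta\gtrsim1$. ∎

### D. Proof of Corollary 1

(a) Suppose the conclusion fails for some $j$. By Theorem 1, there is $\rho_n\ge1/\operatorname{poly}(n)$ such that $\mathcal B(S,2\rho_n)$ has a common gain for every $S\in\mathcal C_n$.

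Compute an estimate $\hat S$ with accuracy $\rho_n$, and return a gain that stabilizes $\mathcal B(\hat S,\rho_n)$ if there is one. When the estimate is accurate, this ball contains $S$ and lies in $\mathcal B(S,2\rho_n)$. So the gain exists and stabilizes $S$. This makes $\mathcal C_n$ poly$(n)$-stabilizable, a contradiction.

(b) Theorem 1 gives a pair $[A_1\ \ B'],[A_2\ \ B']$ in $\mathcal B(S,\varepsilon)$ that is not $d$-co-stabilizable. The two success events are disjoint. As in [1, App. C], Birgé's inequality shows that the Kullback–Leibler divergence between the two trajectory laws is at least $\log\frac1{3\alpha}$, in either order. By the chain rule, this divergence equals
$$\frac1{2\sigma_w^2}\sum_{t<N}\mathbb E|(A_1-A_2)x_t|^2.$$
The claim follows from $\|A_1-A_2\|\le2\varepsilon$. ∎

### E. Proofs of Propositions 3 and 4

Let $\mathcal H$ be the principal ideal domain of real rational functions with no poles in the closed disc. We use the parity interlacing theorem in the following form.

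**Lemma 5** ([6], [7], [14, Sec. 5.3]). Let $U\in\mathcal H^{n\times n}$ and $V\in\mathcal H^{n\times p}$, with $\det U\not\equiv0$ and $[U\ \ V]$ of rank $n$ on the closed disc. Suppose $\det U$ has the same sign at all points of $[-1,1]$ where $V=0$. Then $U+VQ$ is invertible over $\mathcal H$ for some $Q\in\mathcal H^{p\times n}$.

*Proof of Proposition 3.* Let $L_i=E-zS_i$. By the Hautus test, every convex combination of $L_1$ and $L_2$ has rank $n$ on the closed disc. Choose $W$ invertible over $\mathcal H$ with $L_1W=[I\ \ 0]$, and write $L_2W=[U\ \ V]$. Then $U(0)=I$.

If $V(z)=0$ at some $z\in[-1,1]$, then $(1-s)I+sU(z)$ is nonsingular for all $s\in[0,1]$, so $\det U(z)>0$. Take $Q$ from Lemma 5 and put
$$X=\begin{bmatrix}X_1\\X_2\end{bmatrix}=W\begin{bmatrix}I\\Q\end{bmatrix}.$$
Then $X_1(0)=I$, and both $L_1X$ and $L_2X$ are invertible over $\mathcal H$. With $z$ as the unit delay, this is the coprime factorization criterion [14, Sec. 5.1] for a minimal realization of the causal controller $X_2X_1^{-1}$ to stabilize both systems. ∎

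*Proof of Proposition 4.* We first show that $(A',B'v)$ is controllable for all $[A'\ \ B']\in\mathcal B(S,\varepsilon)$ and all unit vectors $v\in\mathbb R^2$. If not, some complex unit row $y$ and some $\lambda$ satisfy $|y(\lambda I-A)|\le\varepsilon$ and $|yBv|\le\varepsilon$.

The matrix $A$ is normal and its eigenvalues are at least $4/n$ apart. So the component of $y$ orthogonal to a suitable unit left eigenvector $y_*$ has norm at most $n\varepsilon/2=1/(4n)$. Since $|y_*Bv|=n^{-1/2}$ and $\|B\|=1$,
$$|yBv|\ge\tfrac78n^{-1/2}-\tfrac1{4n}>\varepsilon,$$
a contradiction.

*Item 1.* Every system in the ball is stabilizable, so Proposition 3 applies.

*Item 2.* Consider $[A'\ \ B_1]$ and $[A'\ \ B_2]$. If $B_1v=B_2v$ for some $v\ne0$, a stabilizing gain that uses only the input direction $v$ works for both.

Otherwise $B_2-B_1$ has rank two. Write $B_i=[b_{i1}\ \ b_{i2}]$. Choose a row $k_1$ such that $A_0=A'+b_{11}k_1$ is stable and $(A'+b_{21}k_1,b_{22})$ is controllable. This is possible because the first condition defines a nonempty open set, while the second holds at $k_1=0$ and hence generically. Choose $k_2$ such that $A'+b_{21}k_1+b_{22}k_2$ is stable, and choose $T$ with $T(B_2-B_1)=[b_{21}-b_{11}\ \ \ b_{22}]$. Use the controller
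$$u_t=\begin{bmatrix}k_1x_t\\k_2\hat x_t\end{bmatrix},\qquad\hat x_{t+1}=A_0\hat x_t+T(x_{t+1}-A'x_t-B_1u_t).$$
It has order $n$, with state $\zeta_t=\hat x_t-Tx_t$.

For the first system, the closed loop is block triangular in $(x,\hat x)$, with both diagonal blocks equal to $A_0$. For the second, it is block triangular in $(x,x-\hat x)$, with diagonal blocks $A'+b_{21}k_1+b_{22}k_2$ and $A_0$. Both are stable.

*Item 3.* For any gain $K$, the polynomial $s\mapsto\det(A+sBK)$ has degree at most two and equals $2^n$ at $s=0$. Let $\rho=2^{(1-n)/2}$. If $K$ stabilized $\mathcal B(S,\rho)$, the values at $s=1-\rho,\,1,\,1+\rho$ would have modulus less than one. Lagrange interpolation would then give $2^n<(2-\rho^2)/\rho^2<2^n$. ∎
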